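# Proximal conjugate descent: a sharp convergence theorem with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kowalski's convergence theorem for the proximal conjugate algorithm states that Mifflin–Wolfe steps, descent directions and a bounded conjugate parameter make every cluster point a minimizer. We show that this is false, already for a one-dimensional Lasso problem. We then determine exactly which bounds on the conjugate parameter make it true. The proof is a short compactness argument on the limit directions. Arbitrary bounded non-negative parameters are also covered, under a sufficient descent condition.

**keywords:** non-smooth optimization, conjugate descent, proximity operator, Mifflin–Wolfe conditions

## 1 Introduction

Many regularized inverse problems, the Lasso among them, take the form

$$\underset{x\in\mathbb R^N}{\text{minimize}}\ F(x)=f_1(x)+f_2(x), \tag{1}$$

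under the following hypotheses.

**Assumption 1.**
- *$f_1:\mathbb R^N\to\mathbb R$ is convex, with an $L$-Lipschitz gradient, $L>0$;*
- *$f_2:\mathbb R^N\to\mathbb R$ is convex, possibly non-smooth;*
- *$F$ is coercive.*

For this problem, Kowalski [8] proposed a non-linear conjugate gradient method in which the forward-backward step replaces the negative gradient. Its step sizes satisfy the Mifflin–Wolfe conditions, with constants $0<c_1<c_2<1$. The main result, [8, Theorem 4], asserts that all cluster points minimize $F$ if the directions are descent directions and the conjugate parameters $\beta_k$ are bounded. We refer throughout to the version of July 26, 2010. Our functions are real-valued, as in Definition 4 and Theorem 2 of [8], on which that result rests.

**This theorem is false as stated, so it cannot be proved at full strength.** We prove instead that, for an interval $[a,b]$ containing $0$, it holds for parameters $\beta_k\in[a,b]$ if and only if

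$$-1<a\qquad\text{and}\qquad b<1-\frac{c_2}{L}.$$

The algorithm, the line search conditions and the conclusion are unchanged. The proof uses only textbook convex analysis, and no result of [8].

Section 2 collects the required facts. Section 3 presents the algorithm and earlier work. Convergence is proved in Section 4, and the counterexamples are given in Section 5.

## 2 Background on convex analysis

Let $\varphi:\mathbb R^N\to\mathbb R$ be convex. We use the following facts [10, Sections 23 and 24]. The subdifferential $\partial\varphi$ has non-empty values, is monotone, has a closed graph and is bounded on bounded sets. The directional derivative satisfies

$$\varphi'(x;d)=\max_{g\in\partial\varphi(x)}\langle g,d\rangle .$$

Under Assumption 1, $\partial F=\nabla f_1+\partial f_2$. Finally, the proximity operator $\operatorname{prox}_\varphi$ is continuous, and $p=\operatorname{prox}_\varphi(y)$ if and only if $y-p\in\partial\varphi(p)$ [4].

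**Definition 1** (Forward-backward step)**.** *For $x\in\mathbb R^N$, let*

$$s(x)=\operatorname{prox}_{f_2/L}\big(x-\tfrac1L\nabla f_1(x)\big)-x .$$

The map $s$ is continuous. Its descent property is classical: see [5, 11], and the proof of [8, Proposition 4] for a version with constant $L/2$.

**Proposition 1.** *If $s(x)=0$, then $x$ minimizes $F$. Moreover, for all $x$,*

$$\langle g,s(x)\rangle\le -L\|s(x)\|^2\qquad\text{for all } g\in\partial F(x). \tag{2}$$

*Proof.* Write $s=s(x)$. We have $-Ls-\nabla f_1(x)\in\partial f_2(x+s)$, which gives $0\in\partial F(x)$ when $s=0$. Since $g-\nabla f_1(x)\in\partial f_2(x)$, monotonicity gives $\langle -Ls-g,s\rangle\ge0$. ∎

## 3 State of the art

We first state the algorithm and the claim under study, then review related work.

### 3.1 The proximal conjugate algorithm

Fix $0<c_1<c_2<1$. The following is Algorithm 6 of [8], with the step size conditions taken there from Mifflin [9].

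**Algorithm 1.** *Choose $x_0\in\mathbb R^N$ and set $d_{-1}=0$. For $k=0,1,\dots$:*

1. *set $s_k=s(x_k)$;*
2. *choose $\beta_k\in\mathbb R$ and set $d_k=s_k+\beta_kd_{k-1}$;*
3. *set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies the Mifflin–Wolfe conditions*

$$F(x_{k+1})-F(x_k)\le -c_1\alpha_k\|d_k\|^2, \tag{3}$$

$$F'(x_{k+1};d_k)\ge -c_2\|d_k\|^2. \tag{4}$$

By (3), every non-zero $d_k$ is a descent direction.

**Claim** ([8, Theorem 4])**.** *Under Assumption 1, if every $d_k$ is a descent direction and $\{\beta_k\}$ is bounded, then every cluster point of $\{x_k\}$ minimizes $F$.*

The Claim is deduced from [8, Theorem 2], according to which (3) and (4) force $d_k\to0$. The proof of that theorem has two gaps. A continuity property stated for a fixed point and a fixed direction is applied to the varying pair $(x_k,d_k)$. The final estimate then uses $F'(x_k;d_k)\le-\|d_k\|^2$, although the preceding lines give the opposite inequality. In none of the examples of Section 5 does $d_k$ tend to $0$.

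### 3.2 Other algorithms

In the smooth case, Gilbert and Nocedal [6] showed that, under suitable descent and line search conditions, non-negative conjugate parameters make the normalized directions vary slowly if the gradients stay away from zero. The alignment of directions in Section 4 is a related idea. In the non-smooth case, a descent method may zigzag across a kink and stall, as shown by Wolfe [12] and by Asl and Overton [1]. Example 3 adapts their mechanism.

The closest recent convergence result that we know is due to Hamana and Narushima [7]. They build a three-term conjugate direction from the forward-backward step, and switch to a plain forward-backward iteration when the trial step size falls below a threshold. Chen and Yang [3] add conjugate momentum to proximal gradient methods through a subspace approach. Both methods differ from Algorithm 1. We are not aware of an earlier correction of the Claim.

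## 4 Convergence of the proximal conjugate algorithm

We fix a cluster point of the iterates and consider all the limits of the directions at this point. One lemma describes this set. The convergence theorems follow by looking at its longest or shortest element.

### 4.1 Limit directions

Let $\{x_k\}$ be generated by Algorithm 1 under Assumption 1. By (3) and coercivity, $\{x_k\}$ is bounded and $\{F(x_k)\}$ converges. Using (3) again,

$$\|x_{k+1}-x_k\|\,\|d_k\|=\alpha_k\|d_k\|^2\to0 . \tag{5}$$

For $k\ge1$, choose $g_k\in\partial F(x_k)$ with $\langle g_k,d_{k-1}\rangle=F'(x_k;d_{k-1})$. The sequence $\{g_k\}$ is bounded. The subgradient inequality, (3) and (4) give

$$\langle g_k,d_k\rangle\le-c_1\|d_k\|^2,\qquad \langle g_{k+1},d_k\rangle\ge-c_2\|d_k\|^2 . \tag{6}$$

In particular $c_1\|d_k\|\le\|g_k\|$, so $\{d_k\}$ is bounded.

Fix a cluster point $x$ of $\{x_k\}$, write $s=s(x)$, and let

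$$D=\{d\in\mathbb R^N:\ (x,d)\text{ is a cluster point of }\{(x_k,d_k)\}\}.$$

This set is non-empty and compact.

**Lemma 1.** *Suppose that $\beta_k\in[a,b]$ for all $k$, and let $d\in D$. Then:*

*(i) $d=s+\beta d'$ for some $\beta\in[a,b]$ and some $d'\in D\cup\{0\}$;*

*(ii) $\langle g,d\rangle\le0$ for some $g\in\partial F(x)$;*

*(iii) $\langle g^+,d\rangle\ge-c_2\|d\|^2$ for some $g^+\in\partial F(x)$.*

*Proof.* Take a subsequence along which

$$(x_k,d_k,\beta_k,d_{k-1},g_k,g_{k+1})\to(x,d,\beta,d',g,g^+).$$

Then $d=s+\beta d'$. If $d'\ne0$, then (5) gives $x_{k-1}\to x$, so $d'\in D$. This proves (i). The graph of $\partial F$ is closed, so $g\in\partial F(x)$, and (6) gives (ii). Statement (iii) is trivial if $d=0$. Otherwise (5) gives $x_{k+1}\to x$, so $g^+\in\partial F(x)$, and (6) gives (iii). ∎

### 4.2 Convergence results

Our main result is the Claim with explicit bounds on $\beta_k$.

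**Theorem 1.** *Let $\{x_k\}$ be generated by Algorithm 1 under Assumption 1. Suppose that $\beta_k\in[a,b]$ for all $k$, where*

$$-1<a\le0\le b<1-c_2/L .$$

*Then every cluster point of $\{x_k\}$ minimizes $F$.*

*Proof.* Let $x$, $s$ and $D$ be as above. By Proposition 1, it suffices to rule out $s\neq0$.

Let $\rho(d)$ be the distance from $d$ to the line $\mathbb Rs$. In Lemma 1(i) we have $\rho(d)=|\beta|\rho(d')$, hence

$$\max_D\rho\le\max(-a,b)\,\max_D\rho .$$

So $\rho$ vanishes on $D$. By (ii) and (2), the elements of $D$ are therefore non-negative multiples of $s$.

Let $ts$ be the longest one. By (i), $t=1+\beta t'$ with $0\le t'\le t$. Thus $t\ne0$ and $(1-b)t\le1$. On the other hand, (iii) and (2) give

$$-c_2t^2\|s\|^2\le\langle g^+,ts\rangle\le-Lt\|s\|^2 ,$$

so $t\ge L/c_2$. It follows that $1-b\le c_2/L$, a contradiction. ∎

Every bound $\sup_k|\beta_k|<1$ is thus allowed, provided that $c_2/L$ is small enough. For non-negative parameters, any bound is allowed if one adds a sufficient descent condition. With $c=1$, condition (7) below is the inequality used without justification in [8].

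**Theorem 2.** *Let $\{x_k\}$ be generated by Algorithm 1 under Assumption 1. Suppose that $\{\beta_k\}$ is non-negative and bounded, and that for some $c>c_2$,*

$$F'(x_k;d_k)\le-c\|d_k\|^2\qquad\text{for all }k. \tag{7}$$

*Then every cluster point of $\{x_k\}$ minimizes $F$.*

*Proof.* Keep the same notation and suppose that $s\ne0$. Put $\delta=L\|s\|^2$ and

$$\psi(d)=\max_{g\in\partial F(x)}\langle g,-d\rangle .$$

The function $\psi$ is continuous, and it is non-negative on $D\cup\{0\}$ by (ii). For $d=s+\beta d'$ as in (i), with $\beta\ge0$, inequality (2) gives

$$\psi(d)\ge\delta+\beta\psi(d')\ge\delta .$$

Hence $0\notin D$, and $\rho/\psi$ attains a maximum $\kappa\ge0$ on $D$. At a maximizer $d$,

$$\kappa\psi(d)=\rho(d)=\beta\rho(d')\le\kappa\beta\psi(d')\le\kappa(\psi(d)-\delta),$$

so $\kappa=0$. By (ii) and (2), the elements of $D$ are positive multiples of $s$.

Let $ts$ be the shortest one, and take a subsequence with $(x_k,d_k)\to(x,ts)$. By (5), $x_{k+1}\to x$. After a further extraction, $d_{k+1}\to t^+s$ with $t^+\ge t$, and $g_{k+1}$ has a limit $g^+$. We pass to the limit in the second inequality of (6), and in $\langle g_{k+1},d_{k+1}\rangle\le-c\|d_{k+1}\|^2$, which follows from (7). This gives

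$$-c_2t\|s\|^2\le\langle g^+,s\rangle\le-c\,t^+\|s\|^2 ,$$

which is impossible because $c\,t^+>c_2t$. ∎

Since $\{x_k\}$ is bounded and $\{F(x_k)\}$ is non-increasing, both theorems also give $F(x_k)\to\min F$.

### 4.3 Remarks on the step size

**Remark 1.** When $L>c_2$, the hypotheses of both theorems can be met at every iteration, with $c\in(c_2,L]$. Indeed, the restart $\beta_k=0$ gives $F'(x_k;d_k)\le-L\|d_k\|^2$ by (2). If $d_k\neq0$, small steps then satisfy (3), and by coercivity there is a largest such step. It gives equality in (3), so it satisfies (4) by convexity.

**Remark 2.** Mifflin's line search [8, Algorithm 5] doubles a trial step until (3) fails and then bisects, stopping as soon as (3) and (4) both hold. If it is always started from the same trial step, then $c_2$ can be replaced by $c_1$ in Theorem 1.

This follows from the usual argument for Armijo's rule [2]. In the proof of Lemma 1(iii), $d\ne0$ implies $\alpha_k\to0$ along the subsequence. For large $k$, the upper end $\alpha_k'$ of the last bracket is therefore finite, is at most $2\alpha_k$, and violates (3). By convexity, any $g_k'\in\partial F(x_k+\alpha_k'd_k)$ satisfies $\langle g_k',d_k\rangle>-c_1\|d_k\|^2$. Using $g_k'$ in place of $g_{k+1}$ gives (iii) with the constant $c_1$.

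## 5 Counterexamples

The first example refutes the Claim whatever line search is used. The other two show that the bounds of Theorem 1 are exact. In all of them, the constants $0<c_1<c_2<1$ are arbitrary, $f_2$ is non-smooth, $L$ is the best Lipschitz constant of $\nabla f_1$, and the origin is the only minimizer. Every $d_k$ is non-zero, hence a descent direction.

### 5.1 The Lasso case

**Example 1.** Let $N=1$, $L=4c_1/3$, and

$$f_1(x)=\tfrac L2(x-1)^2,\qquad f_2(x)=L|x| .$$

Then $s(x)=-x$, and $F(x)\ge\frac L2(x^2+1)$ with equality for $x\ge0$. Take

$$x_0=1,\qquad \beta_k=\frac{|s_k|}{4|s_{k-1}|}\quad(k\ge1).$$

Put $\varepsilon_k=4^{-k-1}$ and $t_k=\frac43(1-\varepsilon_k)$. Then $t_0=1$, $t_k=1+t_{k-1}/4$ and $c_1t_k=L(1-\varepsilon_k)$.

Suppose that $x_0,\dots,x_k$ are positive. The recursion for the directions gives $d_k=-t_kx_k$. Writing $\theta=\alpha_kt_k$, we obtain $x_{k+1}=(1-\theta)x_k$ and

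$$F(x_{k+1})-F(x_k)+c_1\alpha_kd_k^2\ \ge\ L\theta\big(\tfrac\theta2-\varepsilon_k\big)x_k^2 ,$$

with equality if $\theta\le1$. So (3) holds exactly when $\theta\le2\varepsilon_k$. For these steps, (4) reads $L(1-\theta)\le c_2t_k$, which is true whenever $\theta\ge\varepsilon_k$. Admissible steps therefore exist, and each of them gives

$$0<(1-2\varepsilon_k)x_k\le x_{k+1}<x_k .$$

By induction, the algorithm runs forever with $0<\beta_k<1/4$, and

$$x_k\ge1-2\sum_{j\ge0}\varepsilon_j=\frac13\qquad\text{for all }k.$$

All the hypotheses of the Claim hold, but the limit of $\{x_k\}$ is not a minimizer.

### 5.2 The upper bound

**Example 2.** Let $N=1$, $L>0$ and $f_1(x)=\frac L2\min(x,0)^2$. If $d_k<0$ and $F$ has derivative $m$ at $x_{k+1}$, then by convexity (3) and (4) both hold whenever

$$c_1|d_k|\le m\le c_2|d_k| . \tag{8}$$

*Case $L>c_2$.* Put $\tau=L/c_2$ and

$$f_2(x)=L|x|+L(\tau-1)\max(x-3,0),\qquad \beta_k=1-c_2/L .$$

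Let $x_0=3+\tau$ and $x_k=1+1/k$ for $k\ge1$. Then $s_0=-\tau$ and $s_k=-1$ for $k\ge1$, so $d_k=-\tau$ for all $k$. The steps $\alpha_k=(x_k-x_{k+1})/\tau$ are positive, and (8) holds with $m=L$. Thus $\{x_k\}$ is generated by Algorithm 1 and tends to $1$.

*Case $L\le c_2$.* Put $f_2(x)=c_2|x|$ and $\beta_k=0$. Let $\{x_k\}$ decrease strictly from $x_0=c_2/c_1$ to $1$. Then $d_k=-\min(x_k,c_2/L)$, so $1\le|d_k|\le c_2/c_1$, and (8) holds with $m=c_2$. This sequence is again generated by Algorithm 1.

### 5.3 The lower bound

**Example 3.** Let $N=2$, $L>0$, $\lambda=L+15$, and

$$f_1(u,v)=\tfrac L2\min(u,0)^2,\qquad f_2(u,v)=L|u|+\lambda|v| .$$

For $u\ge1$ and $|v|\le1$, we have $s(u,v)=(-1,-v)$. Put $w_k=2-2^{-k}\in[1,2)$. Let $e_k=1$ for even $k$ and $e_k=0$ for odd $k$. Take

$$x_0=(4,1),\qquad\beta_k=-1,\qquad\alpha_k=3\cdot2^{-k-1}/w_k .$$

Since $\sum_k\alpha_k\le3$, induction shows that the iterates $x_k=(u_k,v_k)$ satisfy

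$$u_k\ge4-\sum_{j<k}\alpha_j\ge1,\qquad v_k=(-1/2)^k,\qquad d_k=-\big(e_k,(-1)^kw_k\big).$$

Consequently,

$$F(x_k)-F(x_{k+1})\ge\lambda2^{-k-1}\ge5\alpha_k\ge\alpha_k\|d_k\|^2,\qquad F'(x_{k+1};d_k)=\lambda w_k-Le_k>0 .$$

So (3) and (4) hold, although $u_k\ge1$ for all $k$. By convexity, the first inequality also gives (7) with $c=1$. The sign condition in Theorem 2 therefore cannot be dropped.

We can now state the exact range of validity of the Claim.

**Corollary 1.** *Fix $L>0$, $0<c_1<c_2<1$ and $a\le0\le b$. The Claim holds for all problems satisfying Assumption 1 and all runs of Algorithm 1 with $\beta_k\in[a,b]$ if and only if $a>-1$ and $b<1-c_2/L$.*

*Proof.* Sufficiency is Theorem 1. If $a\le-1$, Example 3 applies. If $b\ge1-c_2/L$, then $[a,b]$ contains $\max(0,1-c_2/L)$, and Example 2 applies. ∎
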